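# Testing Approximate Incentive Compatibility in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The incentive compatibility approximation factor $\gamma$ of a mechanism is the most that an agent of any type can gain, in expectation, by misreporting. Existing sample-based guarantees for estimating $\gamma$ in combinatorial auctions are exponential in the number $\ell$ of items. We ask whether this cost remains when the goal is only to tell a nearly incentive compatible auction from a highly manipulable one. Given samples from an arbitrary unknown product distribution over valuations with values in $[0,1]$, a tester must decide whether $\gamma\le a$ or $\gamma\ge b$.

For the first-price auction, we find a sharp threshold. If $b>a\ln(e/a)$, the number of samples needed does not depend on $\ell$. If $b<a\ln(e/a)$, it is exponential in $\ell$. For bidder-optimal core-selecting auctions, which are designed to minimize the incentive to misreport, no such threshold exists. For every such auction with $\Theta(1/\delta^2)$ agents, distinguishing $\gamma\le\delta$ from $\gamma\ge1-\delta$ takes $2^{\Omega_\delta(\ell)}$ samples. With three agents, distinguishing $\gamma\le\delta$ from $\gamma\ge\frac12-\delta$ already takes exponentially many, and the constant $\frac12$ is optimal.

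## 1 Introduction

A mechanism is incentive compatible (IC) if truthful reporting is in each agent's best interest. Most combinatorial auctions in use lack this property. Sourcing auctions typically charge winners their bids. Many spectrum auctions instead use a *bidder-optimal core-selecting* rule, which lowers the winners' payments as far as possible without letting any coalition offer the seller a better deal [Day and Raghavan, 2007, Day and Milgrom, 2008, Day and Cramton, 2012]. A main argument for these rules is that they keep the gain from misreporting small.

Balcan, Sandholm, and Vitercik [2019] proposed checking claims of this kind against data. Using samples of the agents' types, they estimate the smallest $\gamma$ for which a mechanism is ex-interim $\gamma$-IC. Their guarantees are polynomial for single-item, multi-unit, and position auctions. For the first-price combinatorial auction, they are exponential in the number of items.

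A designer seldom needs the precise value of $\gamma$. She may be content with a procedure that approves the auction when $\gamma$ is tiny and flags it when $\gamma$ is large. This suggests our question:

> *For which payment rules, and which $a<b$, can we distinguish $\gamma\le a$ from $\gamma\ge b$ without exponentially many samples?*

### 1.1 Our contributions

Throughout, types are independent across agents, values lie in $[0,1]$, and the tester must work for every product distribution.

We begin with the first-price auction with $n$ agents. Let $h(a)=a\ln(e/a)$. If $b>h(a)$, then $O(\log n/(b-h(a))^2)$ samples suffice, for any number of items. If $b<h(a)$, then exponentially many are necessary, even with two agents (Theorem 3.3). It follows that $1/(2e)\approx0.18$ is the threshold accuracy for estimating $\gamma$ with subexponentially many samples.

Our main result is that bidder-optimal core-selecting auctions behave very differently. For **every** such auction with $\Theta(1/\delta^2)$ agents, distinguishing $\gamma\le\delta$ from $\gamma\ge1-\delta$ requires $2^{\Omega_\delta(\ell)}$ samples (Theorem 3.6). The payment rule may be randomized, asymmetric, and fully known to the tester. Thus, for any fixed $\epsilon<\frac12$ and enough agents, estimating $\gamma$ to within $\epsilon$ takes exponentially many samples, whereas error $\frac12$ is achieved by guessing $\frac12$.

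With three agents, the same holds for $\gamma\le\delta$ versus $\gamma\ge\frac12-\delta$ (Theorem 3.5). Some bidder-optimal rule for three agents always has $\gamma\le\frac12$, so this gap cannot be widened. Both lower bounds persist when valuations need not be monotone and have densities bounded independently of $\ell$. Density bounds of this kind are what Balcan et al. use to establish dispersion.

**Key challenges.** In the first-price auction, one type has the most to gain from lying under every distribution: the type that values all nonempty bundles at 1. In a bidder-optimal auction, the dangerous type can depend on the distribution. Turning this into a lower bound raises two difficulties.

First, we need a distribution under which *none* of the agent's possible types gains much. We build it from random valuations that we call *ladders*. Against any fixed type, two independent ladders are nearly perfect substitutes. No opponent is then pivotal, so the agent pays nearly her Vickrey-Clarke-Groves (VCG) price.

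Second, a rule is free to give any one agent her VCG payoff, so it could favor whichever agent has an unusual type. We therefore construct a random profile in which many winners share a total payoff of at most 1 and *any* of them could be the one whose type is hidden from the tester. We choose the hidden agent after seeing the rule.

### 1.2 Additional related research

**Estimating incentives from samples.** The closest work is that of Balcan et al. [2019], whose model we use. Pieroth and Sandholm [2024] extend it to non-truthful strategies and interdependent priors. Both papers prove upper bounds on additive error, and their combinatorial application is the first-price auction. Fu and Lin [2020] prove upper and lower bounds for learning utilities in single-item auctions. We know of no earlier sample complexity bounds for testing a gap in $\gamma$, or for estimating $\gamma$ in bidder-optimal core-selecting auctions.

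**Incentives in core-selecting auctions.** Day and Milgrom [2008] show that an agent's best ex-post deviation earns her VCG payoff, and that bidder-optimal rules minimize these incentives. Lemma 3.1 collects elementary facts from this theory, which goes back to Ausubel and Milgrom [2002]. Goeree and Lien [2016] study obstacles to implementing the core in equilibrium. Lubin and Parkes [2009] measure manipulability by comparing payoffs with VCG payoffs. Bosshard et al. [2020] compute and verify approximate equilibria for a known prior.

**Property testing.** Our problem is a tolerant testing problem in the sense of Parnas, Ron, and Rubinfeld [2006]. Blais, Ferreira Pinto, and Harms [2021] prove distribution-free, sample-based lower bounds for Boolean classes. Milionis and Pires [2026] test whether an unknown single-parameter allocation rule is close to an IC one, using queries to the rule. In our setting the mechanism is known and the distribution is not.

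**Pricing and communication.** The inequality behind our first-price tester is the standard comparison between welfare and the revenue of a single price [e.g., Guruswami et al., 2005]. The matching lower bound hides equal-revenue values behind random sets, in the spirit of Dughmi, Han, and Nisan [2014]. Valuations built from complementary half-size bundles come from the communication lower bounds of Nisan and Segal [2006].

## 2 Preliminaries and notation

There are $n\ge2$ agents and $\ell$ items. A type is a function $t:2^{[\ell]}\to[0,1]$ with $t(\emptyset)=0$. An allocation gives the agents disjoint bundles, and items may go unsold. Utilities are quasilinear. Except in Section 3.3.4, every type and report that we construct is monotone, so those results also hold if monotonicity is required.

For a profile of types, let $W$ be the maximum welfare, and let $W_{-C}$ be the maximum welfare without the agents in $C$. Agent $i$'s *VCG payoff* is $V_i=W-W_{-i}\in[0,1]$.

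All of our auctions choose an allocation $(S_1,\dots,S_n)$ that maximizes reported welfare, breaking ties arbitrarily. If agent $i$ reports $t_i$ and pays $p_i$, her *reported payoff* is $\pi_i=t_i(S_i)-p_i$.

**Definition 2.1.** The *core* of a reported profile is the set of vectors $\pi\ge0$ satisfying
$$\sum_{j\in C}\pi_j\le W-W_{-C}\qquad\text{for all }C\subseteq[n].\tag{1}$$
An auction is *core-selecting* if its reported payoffs always lie in the core. It is *bidder-optimal* if, in addition, they are never Pareto dominated by another core vector.

A randomized auction must meet these conditions in every realization, and expectations include its randomness. The first-price auction is the core-selecting auction with $\pi=0$. Every minimum-revenue core-selecting auction is bidder-optimal. An example is the *VCG-nearest* rule, which chooses the minimum-revenue core vector closest to $(V_1,\dots,V_n)$ in Euclidean distance.

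Let $u_i(t_i,\tilde t_i,\boldsymbol t_{-i})$ be agent $i$'s utility when her type is $t_i$, she reports $\tilde t_i$, and the others report $\boldsymbol t_{-i}$. For a product distribution $\mathcal D$, define
$$\gamma_i(\mathcal D)=\sup_{t_i,\tilde t_i}\ \mathbb E_{\boldsymbol t_{-i}\sim\mathcal D_{-i}}\big[u_i(t_i,\tilde t_i,\boldsymbol t_{-i})-u_i(t_i,t_i,\boldsymbol t_{-i})\big],\qquad \gamma(\mathcal D)=\max_i\gamma_i(\mathcal D).$$

**Definition 2.2.** An *$(a,b)$-tester* for an auction receives $N$ independent profiles from an unknown product distribution $\mathcal D$. With probability at least $2/3$, it accepts if $\gamma(\mathcal D)\le a$ and rejects if $\gamma(\mathcal D)\ge b$.

We place no limit on the tester's computation. Lower bounds are asymptotic in $\ell$, and subscripts on $O$ and $\Omega$ show what the constants depend on. They never depend on the payment rule.

## 3 Testing approximate ex-interim incentive compatibility

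### 3.1 General tools

The first lemma reduces statements about an unknown payment rule to statements about welfare.

**Lemma 3.1.** *Fix a core-selecting auction and an agent $i$. Suppose that the others report truthfully, and compute $V$ and $W$ at the true profile.*

*(a) No report gives agent $i$ utility greater than $V_i$. In particular, $\gamma\in[0,1]$.*

*(b) If the auction is bidder-optimal, then $\gamma_i\le\sup_{t_i}\mathbb E\sum_{j\ne i}V_j$.*

*(c) Let $\beta\in(0,1)$. Suppose that agent $i$ bids $\beta$ on the bundles she values at 1, and 0 on the rest. Her utility is nonnegative. It is at least $1-\beta$ if some allocation gives her value 1 and gives the others total value $W_{-i}$.*

*Proof.* (a) Whatever she reports, constraint (1) for $C=\{i\}$ says that $p_i\ge W_{-i}-\sum_{j\ne i}t_j(S_j)$. Her utility is therefore at most $\sum_jt_j(S_j)-W_{-i}\le V_i$. Truthful utility is nonnegative, so $\gamma\le1$.

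(b) Under truthful reports, $\pi_i$ cannot be raised within the core. So (1) is tight for some $C\ni i$, and
$$\pi_i=W-W_{-C}-\sum_{j\in C\setminus\{i\}}\pi_j\ \ge\ V_i-\sum_{j\ne i}V_j.$$
Combine this with (a).

(c) She never pays more than her bid, so her utility is nonnegative. In the stated case, the maximum reported welfare is $W_{-i}+\beta$. Attaining it requires giving her a bundle on which she bid $\beta$. ∎

The second lemma is a form of Le Cam's method.

**Lemma 3.2.** *Fix a core-selecting auction. Let $\mathcal D^0$ and $\mathcal D^1$ be random product distributions such that $\gamma(\mathcal D^0)\le a$ always and $\mathbb E\,\gamma(\mathcal D^1)\ge b+\epsilon$, where $\epsilon>0$. Suppose that for every $N$, the unconditional laws of $N$ samples from $\mathcal D^0$ and from $\mathcal D^1$ are within total variation distance $N^2/K$. Then every $(a,b)$-tester needs $\Omega_\epsilon(\sqrt K)$ samples.*

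*Proof.* Since $\gamma\le1$, we have $\Pr[\gamma(\mathcal D^1)\ge b]\ge\epsilon$. Take a majority vote over $O(\log(2/\epsilon))$ runs of the tester, reducing its error probability to $\epsilon/4$. The resulting test rejects samples from $\mathcal D^0$ with probability at most $\epsilon/4$. It rejects samples from $\mathcal D^1$ with probability at least $3\epsilon/4$. Its sample size $N'$ therefore satisfies $N'^2/K\ge\epsilon/2$. ∎

### 3.2 First-price combinatorial auction

The function $h(a)=a\ln(e/a)$, with $h(0)=0$, is increasing on $[0,1]$.

**Theorem 3.3.** *Let $0<a<b<1$, and consider the first-price auction.*

1. *If $b>h(a)$, there is an $(a,b)$-tester that uses $O\big(\log n/(b-h(a))^2\big)$ samples, for every $\ell$.*
2. *If $b<h(a)$ and $n=2$, every $(a,b)$-tester needs $\Omega_{a,b}(2^{\ell/2}/\ell^{1/4})$ samples.*

*Proof of part 1.* Let $\mathbf 1$ be the type that values every nonempty bundle at 1. Let $X_i$ be agent $i$'s VCG payoff at $(\mathbf 1,\boldsymbol t_{-i})$, and set $\mu=\max_i\mathbb EX_i$. We claim that
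$$\gamma\le\mu\le h(\gamma).\tag{2}$$

Truthful utility is zero, and $V_i$ is monotone in $t_i$. Lemma 3.1(a) therefore gives $\gamma_i\le\mathbb EX_i$.

For the other direction, suppose that type $\mathbf 1$ reports $(1-z)\mathbf 1$, where $z\in(0,1)$. Her utility is nonnegative. If $X_i>z$, the maximum reported welfare exceeds $W_{-i}$, so she wins a nonempty bundle and earns $z$. Hence $z\Pr[X_i>z]\le\gamma$, and
$$\mathbb EX_i\le\int_0^1\min\{1,\gamma/z\}\,dz=h(\gamma).$$

By (2), $\gamma\le a$ implies $\mu\le h(a)$, while $\gamma\ge b$ implies $\mu\ge b$. Each $X_i$ can be computed from a sample. Hoeffding's inequality and a union bound over the agents complete the proof. ∎

*Proof of part 2.* Let $\mathcal H$ be the family of bundles of size $\lfloor\ell/2\rfloor$. Let $\xi\in[a,1]$ satisfy $\Pr[\xi\ge z]=\min\{1,a/z\}$ for $z\in(0,1]$, so that $\mathbb E\xi=h(a)$.

In both distributions, agent 1 values $[\ell]$ at 1 and all other bundles at 0. Then $X_2=0$, so $\gamma_2=0$. Agent 2's type is indexed by a pair $(T,x)\in\mathcal H\times[a,1]$. She values $[\ell]$ at 1, every other superset of $[\ell]\setminus T$ at $x$, and all remaining bundles at 0.

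Under $\mathcal D^0$, the set $T$ is uniform and $x$ is an independent copy of $\xi$. Fix a report $\tilde t$ of agent 1, and let
$$z(T)=1-\max_{\emptyset\ne Z\subseteq T}\tilde t(Z).$$
If she wins a bundle $S\not\subseteq T$, then agent 2 gets value 0. Welfare maximization forces $\tilde t(S)=1$, so her utility is at most 0. If she wins a nonempty $S\subseteq T$, welfare maximization forces $\tilde t(S)=1-z(T)$ and $x\ge z(T)$. Her expected utility is thus at most $\mathbb E\big[z(T)\Pr[x\ge z(T)\mid T]\big]\le a$. Therefore $\gamma(\mathcal D^0)\le a$.

To define $\mathcal D^1$, first draw independent copies $(\xi_T)_{T\in\mathcal H}$ of $\xi$. A sample then has uniform $T$ and $x=\xi_T$. For $\beta\in(0,a)$, let agent 1 have type $\mathbf 1$ and report
$$\tilde t(Z)=\max\{1-\xi_T+\beta:\ T\in\mathcal H,\ T\subseteq Z\},$$
where the maximum of the empty set is 0. All of these bids are below 1. Against $(T,\xi_T)$, giving her $T$ yields reported welfare $1+\beta$, and giving her any other bundle yields at most 1. She therefore earns $\xi_T-\beta$. Letting $\beta\to0$ shows that $\mathbb E\,\gamma(\mathcal D^1)\ge h(a)$.

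Conditioned on the $N$ sampled sets being distinct, the two sample laws coincide. Their distance is therefore at most $N^2/|\mathcal H|$. Apply Lemma 3.2 with $K=|\mathcal H|=\Theta(2^\ell/\sqrt\ell)$. ∎

**Corollary 3.4.** *In the first-price auction, consider estimating $\gamma$ to within a fixed $\epsilon$ with probability $2/3$. If $\epsilon>1/(2e)$, then $O_\epsilon(\log n)$ samples suffice. If $\epsilon<1/(2e)$, then $2^{\Omega(\ell)}$ samples are necessary, even for two agents.*

*Proof.* By (2), $0\le\mu-\gamma\le\gamma\ln(1/\gamma)\le1/e$. So it suffices to estimate $\mu-1/(2e)$. For the lower bound, apply Theorem 3.3 with $a=1/e$ and $a+2\epsilon<b<2/e=h(a)$. ∎

### 3.3 Bidder-optimal core-selecting auctions

We now state our main results.

**Theorem 3.5.** *Let $\delta\in(0,\frac14)$. For every bidder-optimal core-selecting auction with three agents, every $(\delta,\frac12-\delta)$-tester needs $\Omega_\delta(2^{\ell/4}/\ell^{1/8})$ samples. On the other hand, some bidder-optimal core-selecting auction with three agents has $\gamma(\mathcal D)\le\frac12$ for every $\mathcal D$.*

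**Theorem 3.6.** *Let $\delta\in(0,\frac12)$, $m=\lceil4/\delta\rceil$, and $n=3m^2-2m$. For every bidder-optimal core-selecting auction with $n$ agents, every $(\delta,1-\delta)$-tester needs $2^{\Omega_\delta(\ell)}$ samples.*

#### 3.3.1 Ladders

A *block* is a set of $2q$ items, and a *half* is a subset of the block of size $q$. There are $M=\binom{2q}{q}$ halves. Fix integers $r\ge2$ and $K\ge1$.

**Definition 3.7.** A *random ladder* on a block is a sequence $L=(L_0,\dots,L_{r-1})$ of lists, called *rungs*. Rung $L_k$ has $Kr^{2k}$ entries, and all entries are independent uniformly random halves. The associated valuation is
$$v_L(Z)=\max\{1-k/r:\ S\subseteq Z\text{ for some }S\in L_k\},$$
or 0 if $Z$ contains no entry.

A ladder has $\Lambda\le Kr^{2r}$ entries in total. Two ladders on the same block *fit* if an entry of one is the complement, within the block, of an entry of the other. If they do not fit, their valuations cannot both be positive on disjoint bundles. A random ladder fits any given ladder with probability at most $\Lambda^2/M$.

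For a function $f$ from halves to $[0,1]$, define the *score*
$$\sigma_f(L)=\max_k\max_{S\in L_k}\big(f(S)-k/r\big)\in[0,1].$$
In our applications, $f(S)$ is the value that a deviating agent can get from the items left over by $S$. The next lemma shows that the score is concentrated for every $f$.

**Lemma 3.8.** *For every $f$ and independent random ladders $L,L'$, we have $\mathbb E(\sigma_f(L)-\sigma_f(L'))_+\le2/r$.*

*Proof.* Let $k\le r-2$. The rung $L'_{k+1}$ is $r^2$ times as long as $L_k$. By exchangeability,
$$\Pr\Big[\max_{L_k}f>\max_{L'_{k+1}}f\Big]\le\frac1{1+r^2}.$$
With probability at least $1-1/r$, none of these events occurs. In that case, every rung $k\le r-2$ of $L$ contributes at most $\sigma_f(L')+1/r$ to $\sigma_f(L)$. The last rung contributes at most $1/r$. Since scores lie in $[0,1]$, the lemma follows. ∎

We create a *matched pair* of ladders as follows. Draw two independent random ladders, and choose a uniformly random position in rung 0 of each. Overwrite one position with a fresh uniformly random half and the other with its complement.

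The construction is symmetric, and each member of the pair is a random ladder. Given that one member is $L$, let $P_L$ denote the law of the other. To sample from $P_L$, draw a fresh ladder and overwrite a random position of its rung 0 with the complement of a random entry of $L_0$.

**Lemma 3.9.** *Draw a random ladder $L$, followed by $N$ independent samples from $P_L$. The unconditional law of the samples is within total variation distance $N^2/(2K)$ of the law of $N$ independent random ladders.*

*Proof.* Each sample uses one of the $K$ positions of $L_0$. These positions are distinct with probability at least $1-N^2/(2K)$. Conditioned on that event, the planted halves are independent and uniform. ∎

#### 3.3.2 Three agents

*Proof of Theorem 3.5.* Use one block with $q=\lfloor\ell/2\rfloor$, and let $r=\lceil8/\delta\rceil$. Choose $K=\Theta_\delta(\sqrt M)$ so that $\Lambda^2/M\le\delta/8$.

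**The nearly IC distribution.** Under $\mathcal D^0$, the three types are the valuations of independent random ladders. Fix an agent $i$ with an arbitrary type $t$, and let $L,L'$ be her opponents' ladders. Set
$$f(S)=\max_{Z\subseteq[\ell]\setminus S}t(Z).$$
Since $t\le1$, the maximum welfare of agent $i$ and the owner of $L$ is $1+\sigma_f(L)$, and likewise for $L'$.

If $L$ and $L'$ do not fit, at most one opponent gets positive value. Then $W=1+\max\{\sigma_f(L),\sigma_f(L')\}$, and the opponents' VCG payoffs sum to $|\sigma_f(L)-\sigma_f(L')|$. Lemmas 3.1(b) and 3.8 give
$$\gamma(\mathcal D^0)\le\frac4r+\frac{2\Lambda^2}M\le\frac{3\delta}4.$$

**The manipulable distribution.** Consider the random profile in which agents 1 and 2 hold a matched pair and agent 3 holds an independent random ladder. At most two agents get positive value, so $W\le2$. Also, $W_{-\{1,2\}}=1$. Constraint (1) gives $\pi_1+\pi_2\le1$. Hence some $A\in\{1,2\}$ has $\mathbb E\pi_A\le\frac12$. Let $A'$ be the other of the two agents.

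Draw a random ladder $L$. Let $\mathcal D^1$ be the same as $\mathcal D^0$, except that agent $A'$ draws her ladder from $P_L$. Given $L$, this is a product distribution. Now give agent $A$ the true type $v_L$ and draw her opponents from $\mathcal D^1$. Averaged over $L$, the result is exactly the random profile above. Her average truthful utility is therefore at most $\frac12$.

The ladders of $A'$ and agent 3 fail to fit with probability at least $1-\Lambda^2/M$. In that case $W_{-A}=1$, and the matched halves give both $A$ and $A'$ value 1. Lemma 3.1(c), with $\beta\to0$, yields
$$\mathbb E\,\gamma(\mathcal D^1)\ge\frac12-\frac{\Lambda^2}M\ge\Big(\frac12-\delta\Big)+\frac\delta2.$$
Lemmas 3.9 and 3.2 now give a lower bound of $\Omega_\delta(\sqrt K)=\Omega_\delta(M^{1/4})$, as claimed.

**Optimality of $\frac12$.** With three agents, the vector with coordinates $(V_i-\frac12)_+$ is in the core. For $|C|\le2$, its sum over $C$ is at most $\max_{i\in C}V_i\le W-W_{-C}$. For $|C|=3$, use $\sum_iV_i\le W$, which holds because $V_i\le t_i(S_i)$ in an efficient allocation. Let the auction choose the lexicographically largest core vector that is coordinatewise at least this one. The auction is bidder-optimal, and Lemma 3.1(a) gives $\gamma\le\frac12$. ∎

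The types in this proof list exponentially many bundles, which prevents the rule from recognizing the hidden agent. For the VCG-nearest rule, short lists are enough.

**Proposition 3.10.** *Let $\delta\in(0,\frac14)$. For the VCG-nearest auction with three agents, every $(\delta,\frac12-\delta)$-tester needs $\Omega_\delta(2^{\ell/2}/\ell^{1/4})$ samples. This holds even if every type in the support of $\mathcal D$ is an XOR bid on $O_\delta(1)$ bundles.*

*Proof.* Use the same $q$, $r$, and $\mathcal D^0$, but with $K=1$. Then $\Lambda=O_\delta(1)$, and $\Lambda^2/M\le\delta/8$ for large $\ell$.

Draw a list $E$ of $K'=\lfloor\delta M/(8\Lambda)\rfloor$ independent uniform halves. Under $\mathcal D^1$, the single entry in agent 2's rung 0 is the complement of a random entry of $E$. As in Lemma 3.9, the sample laws are within distance $N^2/(2K')$.

Give agent 1 the true type that values supersets of entries of $E$ at 1 and other bundles at 0. Except with probability $p\le(K'\Lambda+\Lambda^2)/M\le\delta/4$, agent 3's ladder fits neither $E$ nor agent 2's ladder. In that case the VCG payoffs are $(1,1,0)$ and the core requires $\pi_1+\pi_2\le1$, so the rule chooses $\pi_1=\frac12$. Lemma 3.1(c) gives $\mathbb E\,\gamma(\mathcal D^1)\ge\frac12-\frac32p$. Apply Lemma 3.2 with $K'$ in place of $K$. ∎

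#### 3.3.3 Many agents

To widen the gap, we make $m$ winners share a total payoff of at most 1. They sit on a cycle, and each is matched with both of her neighbors. Rival groups of agents ensure that, in the nearly IC distribution, no opponent is pivotal.

*Proof of Theorem 3.6.*

**Agents.** The agents form *teams*, with positions indexed by $\mathbb Z_m$. The *main team*, denoted $0$, has an agent in each position. For every $i\in\mathbb Z_m$ and $c\in\{1,2,3\}$, the *rival team* $(i,c)$ has an agent in each position except $i$. We call $i$ its *vacancy*. There are $m+3m(m-1)=n$ agents.

**Items.** One set of items prevents the teams from mixing. Let $Y$ be the set of vectors $y$, with one coordinate $y_\tau\in\mathbb Z_m$ for each team $\tau$, such that
$$y_{(i,c)}=i\iff y_0=i\qquad\text{for every rival team }(i,c).$$
Each $y\in Y$ is an item. Define $Y_{\tau,j}=\{y\in Y:y_\tau=j\}$. These sets have three properties.

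- **(Y1)** For each team $\tau$, the sets $Y_{\tau,j}$ with $j\in\mathbb Z_m$ partition $Y$.
- **(Y2)** $Y_{(i,c),i}=Y_{0,i}$.
- **(Y3)** The sets of two agents on different teams intersect, unless one is main agent $i$ and the other is on a team $(i,c)$.

The first two are immediate. For (Y3), set the two teams' coordinates to the two agents' positions. If both teams are rival teams, choose $y_0$ different from both vacancies. Set all remaining coordinates equal to $y_0$. The resulting vector lies in $Y$ and in both sets.

In addition, each edge $\{j,j+1\}$ of the cycle has its own block of $2q$ items, where $q=\lfloor(\ell-|Y|)/(2m)\rfloor$. Any remaining items are *spare*. Since $|Y|\le m^{3m+1}$, we have $M=2^{\Omega_\delta(\ell)}$. Let $r=\lceil8n/\delta\rceil$, and choose $K=\Theta_\delta(\sqrt M)$ so that
$$\rho:=\frac{6m\Lambda^2}M\le\frac\delta{4n}.$$

**A random profile.** The agent in position $j$ of team $\tau$ holds two ladders $L,L'$, one on each block adjacent to $j$. Her type is
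$$t(Z)=\begin{cases}\min\{v_L(Z),v_{L'}(Z)\}&\text{if }Y_{\tau,j}\subseteq Z,\\0&\text{otherwise.}\end{cases}$$
If a team has agents at both ends of an edge, their ladders on that block form a matched pair. A ladder that faces a vacancy is a random ladder, and we call it *exposed*. All draws are independent across teams and blocks.

Call an agent *active* in an allocation if she gets positive value. By (Y3), the active agents either lie on one team, or consist of a main agent $i$ together with members of one team $(i,c)$. Thus $W\le m$. Any rival team can reach welfare $m-1$ by itself. Constraint (1) therefore limits the main team's total payoff to 1, and some main agent $A$ has
$$\mathbb E\pi_A\le1/m.\tag{3}$$

**The two distributions.** From now on, regard the main team without $A$ as a team with vacancy $A$. Its two ladders that face $A$ are now also called exposed. Draw all other ladders as above, and freeze every ladder that is neither exposed nor held by $A$.

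- Under $\mathcal D^0$, agent $A$ has the zero type, and each sample redraws all exposed ladders as independent random ladders.
- Under $\mathcal D^1$, we also draw $A$'s two ladders $L^-,L^+$ once and keep them hidden. Samples are generated as under $\mathcal D^0$, except that the main team's two exposed ladders come from $P_{L^-}$ and $P_{L^+}$.

Each exposed ladder belongs to a single agent, so both are product distributions. By Lemma 3.9, applied to two blocks, their sample laws are within distance $N^2/K$.

Let $G$ be the event that, for every main agent $j\ne A$, neither of her ladders fits an exposed ladder of a team $(j,c)$ on the same block. The rival teams' exposed ladders are fresh. So $\Pr[G]\ge1-\rho$ under both distributions, for every value of the frozen and hidden ladders.

Suppose that $G$ holds and main agent $j\ne A$ is active together with members of $(j,c)$. Then the members in positions $j-1$ and $j+1$ are both inactive, which leaves at most $1+(m-3)=m-2$ active agents. Consequently:

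> **(∗)** On $G$, in any allocation among agents other than $A$, at most $m-1$ agents are active. If exactly $m-1$ are active, they form a whole team.

**The distribution $\mathcal D^0$ is nearly IC.** Fix any agent, called the *deviator*, and give her an arbitrary type $t$. Call a team *intact* if it does not contain her. Each vacancy has at least two intact teams.

For a vacancy $i$, let $S,S'$ be halves of the two blocks adjacent to $i$. Define $f_i(S,S')$ as the maximum of $t(Z)$ over bundles $Z$ drawn from the following items: $Y_{0,i}$, the complements of $S$ and $S'$ within their blocks, and the spare items. For an intact team $\tau$ with vacancy $i$ and exposed ladders $L,L'$, set
$$\sigma_\tau=\max_{k,k'}\ \max_{S\in L_k,\ S'\in L'_{k'}}\Big(f_i(S,S')-\frac{k+k'}r\Big)\ \ge0.$$

We claim that $m-1+\sigma_\tau$ is the maximum welfare of the deviator and $\tau$, over allocations in which all of $\tau$ is active. By (Y1) and (Y2), such a team uses all of $Y\setminus Y_{0,i}$. It also uses all of every block not adjacent to $i$, since two members each need a half of it. The neighbors of the vacancy hold halves $S\in L_k$ and $S'\in L'_{k'}$ for which their values are at most $1-k/r$ and $1-k'/r$. This proves the upper bound. Using the matched halves on the other blocks attains it.

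An allocation with at most $m-2$ active opponents has welfare at most $m-1$. Agent $A$ is either the deviator or has the zero type. So (∗) implies that on $G$,
$$W=m-1+\max_{\tau\text{ intact}}\sigma_\tau.$$
On $G$, an opponent who is on no intact team therefore has $V_j=0$. If opponent $j$ is on an intact team $\tau$, fix another intact team $\tau'$ with the same vacancy. Removing $j$ leaves all other intact teams available, so $V_j\le(\sigma_\tau-\sigma_{\tau'})_+$ on $G$.

The scores $\sigma_\tau$ and $\sigma_{\tau'}$ are the same function of two independent pairs of random ladders. With one ladder held fixed, this function has the form $\sigma_f$ in the other, for some $f$ with values in $[0,1]$. Replacing the ladders one at a time, Lemma 3.8 gives $\mathbb E(\sigma_\tau-\sigma_{\tau'})_+\le4/r$. By Lemma 3.1(b),
$$\gamma(\mathcal D^0)\le n\Big(\frac4r+\rho\Big)\le\frac{3\delta}4.$$

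**The distribution $\mathcal D^1$ is manipulable.** Give $A$ the true type defined by $L^-$ and $L^+$, and draw her opponents from $\mathcal D^1$. Averaged over the frozen and hidden ladders, this is the random profile in (3). Her average truthful utility is thus at most $1/m$.

On $G$, statement (∗) gives $W_{-A}=m-1$. The matched halves give every main agent, including $A$, value 1. Lemma 3.1(c) therefore yields
$$\mathbb E\,\gamma(\mathcal D^1)\ge1-\rho-\frac1m\ge(1-\delta)+\frac\delta2.$$
By Lemma 3.2, every tester needs $\Omega_\delta(\sqrt K)=2^{\Omega_\delta(\ell)}$ samples. ∎

#### 3.3.4 Bounded densities

The distributions above are discrete, so their utility functions need not be dispersed. This is not the source of the hardness.

**Proposition 3.11.** *Suppose that types need not be monotone. The lower bounds in Theorems 3.5 and 3.6 still hold under the promise that any two distinct coordinates $t_i(S)$ and $t_j(S')$, with $S,S'$ nonempty, have a joint density bounded by some $\kappa=O_\delta(1)$.*

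*Proof.* Replace every value $t_j(S)$, for $S\ne\emptyset$, by $(1-\eta)t_j(S)+\eta U_{j,S}$. Here the $U_{j,S}$ are independent and uniform on $[0,1]$. The joint densities are then at most $\eta^{-2}$. The same noise is applied under $\mathcal D^0$ and $\mathcal D^1$, so the distance between the sample laws does not increase.

The welfare of every allocation changes by at most $n\eta$. The bound on $\gamma(\mathcal D^0)$ from Lemma 3.1(b) therefore rises by at most $2n^2\eta$.

For $\mathcal D^1$, choose $A$ by averaging over the noisy random profile, and include her own noise in her hidden true type. The core bound on the total payoff rises by at most $2n\eta$. Let her bid $\beta=3n\eta$ on the bundles that she valued at 1 before the noise, and 0 on the rest. Whenever the condition of Lemma 3.1(c) held before the noise, she still wins such a bundle and earns at least $1-\eta-\beta$. Otherwise her utility is nonnegative.

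Thus the bound on $\mathbb E\,\gamma(\mathcal D^1)$ falls by $O(n\eta)$. Both proofs leave slack at least $\delta/4$, so it suffices to take $\eta$ to be a small constant multiple of $\delta/n^2$. ∎

## 4 Conclusion

We studied how many samples are needed to tell a nearly IC combinatorial auction from a manipulable one, in the worst case over product distributions. For the first-price auction, the curve $b=a\ln(e/a)$ separates the tests whose cost is independent of the number of items from those whose cost is exponential. For every bidder-optimal core-selecting auction with enough agents, even the test of $\gamma\le\delta$ against $\gamma\ge1-\delta$ has exponential cost.

The two results have a common explanation. A first-price auction is nearly IC only when the market leaves a bidder almost no surplus, and that is visible in a few samples. A bidder-optimal auction is also nearly IC when no opponent is pivotal, and samples can conceal the types against which this fails.

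Several questions remain open. We have not optimized the exponents in the lower bounds, nor settled the boundary case $b=a\ln(e/a)$. For bidder-optimal rules, we do not know the widest hard gap for each $n>3$. It would also be useful to identify valuation classes with complementarities for which these rules can be tested with polynomially many samples.
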